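# Near-Optimal Caching in Dense Small-Cell Networks with a Shared Backhaul: A Nearest-Neighbor Law

Claude

*Autonomous unpublished manuscript*

**Abstract—**When $K$ small cells share a backhaul that refreshes one cache per slot, each added cell leaves fewer refreshes for the others. We determine how much this slows learning. Each cell stores $c$ of $N$ files, observes only its hits, and is compared with its own best fixed cache over $T$ slots. Popularities are fixed in advance but may vary arbitrarily over time, and they differ between cells by at most a known metric. Let $\delta_k$ be the distance from cell $k$ to its nearest neighbor. For $c\le N/4$ and long horizons, we prove that the minimax total regret, with hits counted per user and in the worst case over populations, is
$$\sqrt{NT}\,\Big(K\sqrt c+\big(\textstyle\sum_k\delta_k^{2/3}\big)^{3/2}\Big)$$
up to factors logarithmic in $K$ and $c$. In the same regime, if popularity is 1-Lipschitz over the unit square, the minimax regret per cell is $\Theta(\sqrt{cNT})$ for any number of cells, as with an unlimited backhaul. In higher dimensions it can grow polynomially in $K$.

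**Index Terms—**Cellular Content Caching, Multi-armed Bandits, Switching Constraints, Minimax Regret.

## I. INTRODUCTION

Storing popular files at Small-Cell Base Stations (SBSs) keeps traffic off the core network [1]. Popularity has to be learned, and if an SBS sees requests only for the files it holds, this is a multi-armed bandit problem [2]. Hu, Tanha, Sajjadi, and Pan [3] pointed out a further constraint in dense networks. A single Macro-Cell Base Station (MBS) serves all the cells, so most caches are locked in any given slot. They serve the cells in round robin and learn each cache separately. For stationary popularity, the number of cells $K$ affects only an additive term of their regret bound.

Real popularity changes, and then the lock-up is more costly. Batching [4] a semi-bandit algorithm [5] over the $K$ slots between refreshes gives regret $O(\sqrt{cNKT})$ per cell. For an isolated learner holding one file, the factor $\sqrt K$ is necessary up to logarithms [6], [7]. Gan [8] found the exact order in the related switching-cost problem, and Dong and Tan [9] studied its combinatorial version. Better rates are known when the learner has additional observations of its own reward sequence [10]–[12].

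A dense network offers a different kind of observation: the hits of a nearby cell with *similar but different* users. Treating those hits as one's own introduces a bias that can cost regret linear in $T$. Moreover, the neighbor has its own users to serve and competes for the same backhaul. Density thus makes refreshes rarer and neighbors more alike, and we ask which effect wins.

The contributions are the following. (i) We give an algorithm in which the dissimilarity $\delta$ of a neighbor enters the learning variance only as $\delta^2$. (ii) We prove a lower bound for all policies, including those that schedule refreshes adaptively. (iii) For $c\le N/4$ and long horizons, the two bounds determine the minimax total regret for every known metric, up to logarithms in $K$ and $c$. (iv) We deduce that, for Lipschitz popularity, two is the largest dimension in which the shared backhaul costs only a constant factor.

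Several ideas are borrowed. The principle that reacting within a block can pay for the variance of the block's estimates appears in the steering of Cesa-Bianchi et al. [12] and the detours of Gan [8]. Both concern one reward sequence. Our solo swap rule adapts Gan's detour, and our assisted rule is a form of Schlag's proportional imitation [13]. The baselines and the regularizer follow [14]–[16]. The lower bound uses the multiscale walk of [6], with observation noise as in [10], [11]. The main new step is to steer on another cell's biased signal at only second-order cost.

Section II gives the model. Section III presents the algorithm and its regret. Section IV gives the lower bounds and scaling laws, and Section V concludes. The main proofs are in the appendices.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

There are $K\ge2$ cells and a library of $N$ files. Each cache holds $c$ files, where $1\le c<N$. In each slot $t=1,\dots,T$, each user requests each file independently, with a probability that may depend on the user, the file, and the slot. These probabilities are unknown and fixed in advance. Let $X_{k,t}(j)\in[0,1]$ be the fraction of users in cell $k$ who request file $j$ in slot $t$, and let $\theta_{k,t}(j)$ be its mean.

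The MBS knows $T$ and a metric $\rho\le1$ on the cells. A demand is *admissible* if
$$|\theta_{k,t}(j)-\theta_{k',t}(j)|\le\rho(k,k')\quad\text{for all }k,k',t,j.\tag{1}$$
No regularity in time is assumed.

The initial caches are arbitrary. Each slot has three steps. (i) The MBS selects at most one cell and rewrites its cache. (ii) Each cell $k$ serves requests from its cache $\mathbb S_k(t)$. (iii) The MBS observes $X_{k,t}(j)$ for all $k$ and $j\in\mathbb S_k(t)$.

The regret of the network is
$$\mathcal R^T=\sum_k\Big(\max_{|\mathbb S|=c}\sum_{t}\sum_{j\in\mathbb S}\theta_{k,t}(j)-\mathbb E\sum_t\sum_{j\in\mathbb S_k(t)}\theta_{k,t}(j)\Big).$$
The minimax regret $\mathcal R^*$ is the infimum over randomized policies of the supremum over user populations and admissible demands. Define
$$\delta_k=\min_{k'\ne k}\rho(k,k'),\qquad \delta_{\min}=\min_k\delta_k,\qquad \Gamma=\Big(\sum_k\delta_k^{2/3}\Big)^{3/2}.$$
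The letter $C$ denotes absolute constants.

**Remark 1.** The metric may be geographic. It may also describe diverse populations: if each cell is a mixture of common user types, (1) holds with the total variation distance between the mixtures. If all distances equal one, every demand is admissible.

## III. NEIGHBOR-ASSISTED CACHING ALGORITHM

This section describes Neighbor-Assisted Mirror Descent (NA-MD), and then states its regret and resource use. A cell measures each file against a baseline observed at the same time, which cancels common fluctuations. If a file and its baseline differ persistently, the estimate has high variance. In that case, however, briefly swapping the worse file for the better one is profitable. NA-MD makes this profit cover the variance.

We first divide the backhaul. Let $\rho_g$ be the diameter of a set $g$ of cells.

**Lemma 1.** *The cells can be partitioned into groups $g$ of size two or three, with periods $L_g\in[2,4K]$ that are powers of two and integer offsets $o_g$, such that the classes $o_g+L_g\mathbb Z$ are disjoint and $\sum_g\rho_g\sqrt{L_g}\le3\Gamma$.*

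Time is cut into *frames* of nine slots: three *load* slots, three *swap* slots, and three *restore* slots. The first, second, and third member of a group use the corresponding slot of each triple. A *block* of group $g$ consists of $L=L_g$ frames, numbered $0,\dots,L-1$, and starts at a frame in $o_g+L\mathbb Z$. Each member receives a cache in its load slot of frame $0$. Its *tenure* is the $9L$ slots beginning there.

Let $M=\log_2\max_gL_g$. Once, before the first slot, the MBS draws $\ell$ uniformly from $\{1,2,4,\dots,2^{M-1}\}$. It then draws $u$ uniformly from the odd multiples of $\ell$ in $(0,2^M)$.

Each cell keeps two vectors in $\mathbb P=\{p\in(0,1)^N:\sum_ip_i=c\}$, one for odd blocks and one for even blocks. Both start at $p^\circ=(c/N,\dots,c/N)$. Alternating them ensures that each update is ready when needed. We use systematic sampling [17]: any vector with entries in $[0,1]$ and integer sum is the vector of marginals of a random set of that size.

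For $p\in\mathbb P$ and a set $\mathbb B$ of $c$ files, put
$$r_i=\min\{p_i,1-p_i\},\qquad a_i=|p_i-\mathbf 1\{i\in\mathbb B\}|\ge r_i,\qquad \nu=\sum_{i\notin\mathbb B}a_i=\sum_{j\in\mathbb B}a_j .$$

**Lemma 2.** *There is a random matching between files outside and inside $\mathbb B$ in which each file $i$ is matched with probability $a_i$. Files $i\notin\mathbb B$ and $j\in\mathbb B$ are matched together with probability $\pi_{ij}\ge a_ia_j/(2\nu)$. If $\nu\ge2$, then also $\pi_{ij}\le a_i/2$.*

Fix $s\in(0,1/2]$. For group $g$, set
$$\alpha=\sqrt{sTN^{2s-1}c^{-s}(c^{1-s}+\rho_g^2L)},\qquad\beta=36000ML,$$
$$\varphi(x)=-\frac{\alpha\,(x^s+(1-x)^s)}{s(1-s)}-\beta\ln\big(x(1-x)\big).$$
Let $\Psi$ be the Bregman divergence of $\sum_i\varphi(p_i)$. The swap probabilities use
$$v_i=\frac1{p_i\varphi''(p_i)},\qquad\lambda_{ij}=\frac{v_i}{a_i}+\frac{v_j}{a_j}+\frac1\nu\sum_{j'\in\mathbb B}v_{j'},$$
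$$w_\ell=2+\ell^{-1/2}-(\ell/L)^{1/2},\qquad q_{ij}=2000ML\lambda_{ij}w_\ell .$$

**Algorithm 1** NA-MD, one block of group $g$

1. Choose a *leader* $k\in g$ uniformly, and let $p$ be its vector. A fair coin declares the block *learning* or *steering*. Load each other member with an independent random set whose marginals are that member's vector.
2. If $\sum_ir_i<4$ (*assisted mode*), let $k'$ be the next member of $g$ in cyclic order and let $\mathbb B$ be its new cache. Otherwise (*solo mode*), let $k'=k$ and draw a fresh set $\mathbb B$ with marginals $p$.
3. Draw the matching of Lemma 2. Load the leader with the unmatched files of $\mathbb B$ and one file from each matched pair $(i,j)$, where $i\notin\mathbb B$. In assisted mode this file is $i$. In solo mode it is chosen by an independent fair coin.
4. *Learning block.* Make no swaps. Draw $J\in\mathbb B$ with probabilities $a_j/\nu$, independently of step 3. Let $O_i$ indicate that $k$ holds $i$ and $k'$ holds $J$, and let $P_i=\Pr(O_i=1\mid\mathbb B,J)$. Let $G(i)$ be the sum of $X_{k,t}(i)/9$ over the leader's tenure. Let $Y'(j)$ be the sum of $X_{k',t}(j)/9$ over frames $1,\dots,L-1$. Replace $p$ by
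$$p^+=\arg\max_{x\in\mathbb P}\{\langle\hat g,x\rangle-\Psi(x,p)\},\qquad\hat g_i=\frac{2|g|\,O_i}{P_i}\big(G(i)-Y'(J)\big).$$
5. *Steering block.* Update no vector, and do nothing further if $\ell\ge L$. Otherwise let $\bar u=u\bmod L$. Let $y(i)$ and $y'(j)$ be the sums of $X_{k,t}(i)/9$ and $X_{k',t}(j)/9$ over frames $\bar u-\ell,\dots,\bar u-1$, omitting frame $0$. In frame $\bar u$, treat each matched pair $(i,j)$ as follows.
   - *Assisted mode.* Put $\Delta=y(i)-y'(j)$ and swap with probability $q_{ij}|\Delta|/\ell$. If $\Delta>0$, cell $k'$ replaces $j$ by $i$. If $\Delta<0$, cell $k$ replaces $i$ by $j$.
   - *Solo mode.* If $h$ is the cached file of the pair, replace it by the other file with probability $2q_{ij}(1-y(h)/\ell)$.

   Undo the swaps in frame $\bar u+\ell$. If $\bar u+\ell=L$, the next load overwrites them.

**Theorem 1.** *NA-MD refreshes at most one cache per slot. For every $s\in(0,1/2]$ and every admissible demand,*
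$$\mathcal R^T\le C\sqrt{NT/s}\,\big(K\sqrt c+c^{s/2}\Gamma\big)+CNK^2\ln(2K)\ln(2+cT/N).$$
*If $T\ge NK^3$, the second term can be omitted.*

The proof is in Appendix B. For $c=1$ and $s=1/2$, the leading regret term of a group is $\sqrt{NT(1+\rho_g^2L_g)}$. The square on $\rho_g$ is the key. On a planar grid, $\rho_g^2$ is of order $1/K$ and $L_g$ is of order $K$, so the two effects of density cancel.

As for external resources, the MBS stores $O(N)$ numbers per cell. It starts at most one block per frame, and each update is a separable convex problem with one linear constraint. The refresh slots are reserved in advance. Up to a factor of two, a group's share is a common floor plus a term proportional to $\rho_g^{2/3}$, so cells without a close neighbor are served more often.

## IV. LOWER BOUNDS AND SCALING RESULTS

The next theorem shows that both the term in $K$ and the term in $\Gamma$ are necessary. It also limits round robin with separate learners, whatever algorithm each learner runs.

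**Theorem 2.** *Let $c\le N/4$ and $T\ge N\max\{K^3,\delta_{\min}^{-2}\}$, and let each cell have one user. For every policy of the stated kind, there is an admissible demand with the stated regret.*

*(a) Even with unlimited refreshes, $\mathcal R^T\ge K\sqrt{cNT}/80$.*

*(b) With one refresh per slot, $\mathcal R^T\ge\Gamma\sqrt{NT}/(C\ln 2K)$.*

*(c) If the cells are served in round robin and each cache is chosen using only that cell's hits, $\mathcal R^T\ge K^{3/2}\sqrt{NT}/(C\ln 2K)$.*

The proof is in Appendix C. Combining (a) and (b) with Theorem 1 for $s=1/(2+\ln c)$ gives the main result.

**Corollary 1.** *For every metric $\rho\le1$, if $c\le N/4$ and $T\ge N\max\{K^3,\delta_{\min}^{-2}\}$, then*
$$\frac1{C\ln2K}\le\frac{\mathcal R^*}{\sqrt{NT}\,(K\sqrt c+\Gamma)}\le C\sqrt{\ln 2c}.$$

**Corollary 2.** *Under the same conditions, let the cells be distinct points of $[0,1]^d$, with $\rho$ the maximum-norm distance.*

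*(a) If $d\le2$, then $\mathcal R^*/K=\Theta(\sqrt{cNT})$ for every placement, with absolute constants.*

*(b) If $d\ge3$ and the cells form a grid of spacing $K^{-1/d}$, then $\mathcal R^*/K$ equals $\sqrt{NT}\,(\sqrt c+K^{1/2-1/d})$ up to the factors in Corollary 1.*

*Proof.* The open cubes of side $\delta_k$ centered at the cells are disjoint and lie in $[-1/2,3/2]^d$. Hence $\sum_k\delta_k^d\le2^d$, and the power mean inequality gives $\Gamma\le2K^{3/2-1/d}$. For $d\le2$ this is at most $2K$, so (a) follows from Theorem 1 with $s=1/2$ and Theorem 2(a). On the grid, $\Gamma=K^{3/2-1/d}$, which gives (b). ∎

In this regime, a planar network loses only a constant factor by sharing one refresh per slot. Round robin with separate learners is worse than NA-MD by a factor of order at least $\sqrt{K/c}/\ln 2K$ in worst-case regret.

## V. CONCLUSIONS

For $c\le N/4$ and long horizons, the minimax cost of a shared backhaul is governed by the nearest-neighbor distances through the single quantity $\Gamma$. For Lipschitz popularity, the critical dimension is two.

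The guarantee concerns the expected regret summed over cells, because one member of a group may earn the profit that pays for another's variance. We have not proved the same rate for each cell separately. The constants are large and unoptimized. Removing the logarithmic gap and handling an unknown metric remain open.

## APPENDIX A. PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Join each cell to a nearest neighbor, and keep an inclusion-minimal set of these edges that covers all cells. This is a disjoint union of stars, each with at least two vertices. Split each star into groups of two or three.

The diameter of a group is at most the sum of the distances from its members to the center of the star. Subadditivity of $x^{2/3}$ therefore gives $\sum_g\rho_g^{2/3}\le\Gamma^{2/3}$.

Put $f_g=1/(2K)+\rho_g^{2/3}/(4\Gamma^{2/3})$, so that $\sum_gf_g\le1/2$. Let $L_g$ be the least power of two that is at least $1/f_g$. Then $2\le L_g\le\min\{4K,\,8(\Gamma/\rho_g)^{2/3}\}$, and hence $\sum_g\rho_g\sqrt{L_g}\le\sqrt8\,\Gamma$.

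Choose the offsets in order of increasing period. When $g$ is reached, the earlier classes occupy at most $L_g/2$ residues modulo $L_g$, so a free residue exists. ∎

*Proof of Lemma 2.* Write $\nu=n+\vartheta$ with $n=\lfloor\nu\rfloor$. If $\vartheta=0$, put $z=0$. Otherwise, on each side of the partition $(\mathbb B^c,\mathbb B)$, choose $z$ with sum one and
$$0\le z_i\le\min\{a_i/\vartheta,\ (1-a_i)/(1-\vartheta)\}.$$
To see that this is possible, work on one side and let $E=\{i:a_i>\vartheta\}$. The number $\sum_{i\notin E}a_i-\sum_{i\in E}(1-a_i)=\nu-|E|$ is at least $\vartheta$ or at most $\vartheta-1$. In either case the upper limits sum to at least one.

Draw $\zeta\sim\mathrm{Bernoulli}(\vartheta)$ and put $a^\zeta=a+(\zeta-\vartheta)z$. This vector has mean $a$, entries in $[0,1]$, and sum $n+\zeta$ on each side. Given $\zeta$, draw independent subsets of the two sides with these marginals, and match them uniformly. Then
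$$\pi_{ij}=\mathbb E\big[a_i^\zeta a_j^\zeta/(n+\zeta)\,;\ n+\zeta>0\big].$$
If $\nu<1$, then $a^0=0$ and $a^1=a/\nu$, so $\pi_{ij}=a_ia_j/\nu$. If $\nu\ge1$, then $n+\zeta\le2\nu$ and $\mathbb E[a_i^\zeta a_j^\zeta]=a_ia_j+\vartheta(1-\vartheta)z_iz_j\ge a_ia_j$. If $\nu\ge2$, then $\pi_{ij}\le\mathbb E a_i^\zeta/2=a_i/2$. ∎

## APPENDIX B. PROOF OF THEOREM 1

**Feasibility.** Group $g$ loads, swaps, and restores only in frames congruent to $o_g$, $o_g+u$, and $o_g+u+\ell$ modulo $L_g$, respectively. By Lemma 1, no two groups perform the same operation in the same frame. Different operations use different slots, so there is no conflict.

Matched pairs are disjoint, so every cache always has $c$ distinct files. Since $p_i\ge r_i$ and $\varphi''(p_i)\ge\alpha r_i^{s-2}+\beta r_i^{-2}$,
$$v_i\le\min\{r_i^{1-s}/\alpha,\ r_i/\beta\}.\tag2$$
Thus $\lambda_{ij}\le3/\beta$. Also $1\le w_\ell\le3$ for $1\le\ell<L$. Hence $q_{ij}\le1/2$, and all swap probabilities are valid.

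Every loaded cache has its cell's vector as marginals. For the leader, the marginals given $\mathbb B$ are $p$ in assisted mode. In solo mode they are $(p+\mathbf 1_{\mathbb B})/2$, which has mean $p$.

**Conditioning.** Fix a group, a block, and a member $k$. The vectors used in this block are functions of the coins and of the requests in learning blocks at least two blocks earlier. No swap is in force during a tenure of a learning block. The vectors are therefore independent of $(\ell,u)$ and of the present block's requests and coins. Steps 1–3 are conditional on these vectors, and rewards there are divided by nine.

Use the notation of Algorithm 1 with $k$ as leader. Set $\delta=\rho_g$ in assisted mode and $\delta=0$ in solo mode. Put $A=1+\delta^2L$ and $V=\sum_iv_i$. Let $Y(i)$ be the sum of $X_{k,t}(i)/9$ over frames $1,\dots,L-1$, and define
$$D_{ij}=Y(i)-Y'(j),\qquad\Lambda=\mathbb E\sum_{i\notin\mathbb B,\,j\in\mathbb B}\frac{a_ia_j}{\nu}\lambda_{ij}D_{ij}^2 .$$
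The expectation is taken given that $k$ leads. It is the same for both types of block.

**Step 1: the profit from steering.** Condition on a steering block led by $k$, on $\mathbb B$, and on a matched pair $(i,j)$. Put $d_0=0$. For $1\le f<L$, let $d_f\in[-1,1]$ be the average of $X_{k,t}(i)-X_{k',t}(j)$ over frame $f$. The $d_f$ are independent and sum to $D_{ij}$.

Fix $\ell<L$ and $\bar u$. Let $\Delta$ and $\Delta'$ be the sums of $d_f$ over $[\bar u-\ell,\bar u)$ and $[\bar u,\bar u+\ell)$. The interval during which a swap is in force differs from the second window by less than two frames.

In assisted mode, (1) shows that a swap gains at least $\operatorname{sign}(\Delta)\,\mathbb E\Delta'-\delta\ell-2$ in mean reward.

In solo mode, let $m$ be the mean advantage of $i$ over $j$ during the swap interval, so $|m-\mathbb E\Delta'|\le2$. Averaging over the fair coin, the gain is
$$q_{ij}\big[(1-y(j)/\ell)\,m-(1-y(i)/\ell)\,m\big]=q_{ij}\Delta m/\ell .$$

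In both modes, independence of $\Delta$ and $\Delta'$ gives an expected gain of at least
$$\frac{q_{ij}}\ell\,\mathbb E\big[\Delta\Delta'-(\delta\ell+2)|\Delta|\big].$$

Partition the block into consecutive windows of $\ell$ frames, and let $Q_\ell$ be the sum of the squared window sums. Then $Q_{2\ell}-Q_\ell=2\sum_{\bar u}\Delta\Delta'$, $Q_L=D_{ij}^2$, and $Q_1\le L$. Each pair $(\ell,\bar u)$ has probability $2\ell/(ML)$. The expected gain is thus at least $2000\lambda_{ij}\mathbb E Z$, where
$$Z=\sum_{\ell}w_\ell\Big(Q_{2\ell}-Q_\ell-2(\delta\ell+2)\sum_{\bar u}|\Delta|\Big)$$
and $\ell$ runs over $1,2,4,\dots,L/2$.

The weights decrease in $\ell$, which leaves a spare quadratic term at every scale. Defining $w_{1/2}$ by the same formula, we have $w_{1/2}\le4$ and
$$e_\ell:=w_{\ell/2}-w_\ell\ge\tfrac14\big(\ell^{-1/2}+(\ell/L)^{1/2}\big).$$
Summation by parts gives
$$\sum_\ell w_\ell(Q_{2\ell}-Q_\ell)=w_{L/2}Q_L+\sum_\ell e_\ell Q_\ell-w_{1/2}Q_1 .$$
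The spare terms absorb the bias, because
$$2w_\ell(\delta\ell+2)|\Delta|\le e_\ell\Delta^2+\frac{9(\delta\ell+2)^2}{e_\ell}\le e_\ell\Delta^2+36\big(\delta^2\ell^{3/2}L^{1/2}+4\ell^{1/2}\big).$$
The last inequality is Cauchy–Schwarz. There are $L/(2\ell)$ values of $\bar u$, and $\sum_{\bar u}\Delta^2\le Q_\ell$. Summing the geometric series,
$$Z\ge D_{ij}^2-4L-18L\sum_\ell\big(\delta^2\sqrt{\ell L}+4/\sqrt\ell\big)\ge D_{ij}^2-250LA .$$

Let $H_k$ be the mean reward that the whole group gains from swaps when $k$ leads, and zero otherwise. A steering block led by $k$ has probability between $1/6$ and $1/4$. By Lemma 2, $\pi_{ij}\ge a_ia_j/(2\nu)$ and
$$\sum_{i,j}\pi_{ij}\lambda_{ij}=V+\sum_{j\in\mathbb B}v_j\le2V.$$
Consequently,
$$\mathbb EH_k\ge\tfrac{2000}{12}\Lambda-CLAV.\tag3$$

**Step 2: the variance of the estimate.** Set $\hat g=0$ and $p^+=p$ unless $k$ leads a learning block. Then $\mathbb E\hat g_i=\mathbb EG(i)-\mathbb EY'(J)$. The last term does not depend on $i$, so
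$$\mathbb E\langle\hat g,x-p\rangle=\langle\mathbb EG,x-p\rangle\quad\text{for all }x\in\mathbb P.\tag4$$

We claim that $P_i\ge p_i/8$. In assisted mode, $P_i=p_i$. In solo mode, $P_i\ge1/4$ for $i\in\mathbb B$. For $i\notin\mathbb B$, note that $2\nu\ge\sum_ir_i\ge4$. By Lemma 2, $i$ is matched to a file other than $J$ with probability at least $p_i/2$. Both $i$ and $J$ are then cached with probability at least $1/4$. This proves the claim, and therefore
$$|\hat g_i|\le48L/p_i,\qquad\mathbb E\hat g_i^2\le\frac{48}{p_i}\,\mathbb E\big(G(i)-Y'(J)\big)^2 .\tag5$$

Condition on $\mathbb B$. Since $0\le G(i)-Y(i)\le1$, each $i\notin\mathbb B$ satisfies $(G(i)-Y'(J))^2\le2+2D_{iJ}^2$. For $j\in\mathbb B$ and any $i\notin\mathbb B$,
$$G(j)-Y'(J)=\big(G(j)-Y'(j)\big)+D_{iJ}-D_{ij}.$$
By (1) and independence across frames, the first term has second moment at most $2+2(L-1+\delta^2L^2)=2LA$. Bound the square of the right side by three times the sum of the three squares, and average over $i$ with weights $a_i/\nu$. Summing both cases with weights $v$ and using the definition of $\lambda_{ij}$ gives
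$$\sum_iv_i\,\mathbb E\big(G(i)-Y'(J)\big)^2\le6LAV+3\Lambda .\tag6$$

**Step 3: cancellation.** Optimality of $p^+$ and the three-point identity give, for $x\in\mathbb P$,
$$\langle\hat g,x-p\rangle\le\Psi(x,p)-\Psi(x,p^+)+\big[\langle\hat g,p^+-p\rangle-\Psi(p^+,p)\big].$$
We bound the bracket by maximizing each coordinate's term separately. If $|y-p_i|\le r_i/2$, then $\varphi''(y)\ge\frac49\varphi''(p_i)$. At both ends of this interval,
$$|\varphi'(y)-\varphi'(p_i)|\ge2\beta/(9r_i)\ge|\hat g_i|.$$
The concave $i$-th term is therefore maximized within the interval, where it is at most $\frac98\hat g_i^2/\varphi''(p_i)$.

By (5) and (6), the expected bracket is at most $324LAV+162\Lambda$. Since $2000/12>162$, (3) and (4) yield
$$\langle\mathbb EG,x-p\rangle-\mathbb EH_k\le\Psi(x,p)-\mathbb E\Psi(x,p^+)+CLAV.\tag7$$

By (2) and concavity, $V\le N^s(\sum_ir_i)^{1-s}/\alpha$. In solo mode, $A=1$ and $\sum_ir_i\le c$. In assisted mode, $\sum_ir_i<4$. In both cases,
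$$AV\le4N^s(c^{1-s}+\rho_g^2L)/\alpha .\tag8$$

**Step 4: summation.** Let $\mathbb S_k^*$ be the best fixed cache of cell $k$. Take
$$x=(1-\gamma)\mathbf 1_{\mathbb S_k^*}+\gamma p^\circ,\qquad\gamma=N/(N+cT).$$
Comparing with $x$ in place of $\mathbb S_k^*$ costs at most $\gamma cT\le N$. The gradient of the regularizer at $p^\circ$ has equal coordinates, so
$$\Psi(x,p^\circ)=\sum_i\big(\varphi(x_i)-\varphi(c/N)\big)\le\frac{2\alpha c^sN^{1-s}}s+\beta N\ln\frac1\gamma .$$
Here we used $y^s+(1-y)^s\ge1$ and $x_i(1-x_i)\ge\gamma p_i^\circ(1-p_i^\circ)$.

The group's expected reward over a block's tenures is the sum over its members of $\langle\mathbb EG,p\rangle+\mathbb EH_k$. Sum (7) over the members and over the at most $T/(9L)$ blocks whose tenures are complete. The divergences telescope separately over odd and even blocks. The remaining slots cost $O(cL)$. By (8), the group's regret is at most
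$$C\Big(\frac{\alpha c^sN^{1-s}}s+\frac{TN^s(c^{1-s}+\rho_g^2L)}\alpha+NML\ln(2+cT/N)\Big).$$
With the chosen $\alpha$, each of the first two terms equals $\sqrt{NT(c+c^s\rho_g^2L)/s}$. Summing over groups with Lemma 1 proves the stated bound.

Finally, let $T\ge NK^3$ and put $b=cT/N\ge K^3$. Then $K\ln(2K)\ln(2+b)\le C\sqrt b$, so the second term of the theorem is at most $CK\sqrt{cNT}$. ∎

## APPENDIX C. PROOF OF THEOREM 2

In each part we construct a random admissible demand and bound the average regret. Two Bernoulli laws with means in $[1/4,3/4]$ that differ by at most $\epsilon$ have relative entropy at most $6\epsilon^2$.

**Part (a).** In each cell, call each file *good* independently with probability $\eta=c/(2N)\le1/8$. Good files have constant popularity $1/2+\epsilon$ and the others have $1/2$, where $\epsilon=\frac18\sqrt{N/(cT)}$. This is admissible because $\epsilon\le\delta_{\min}$.

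Fix a cell, and let $Z$ be its number of good files. Since $\min\{c,Z\}\ge Z-Z(Z-1)/(2c)$, its best cache holds at least $3c/8$ good files on average.

Let $x_j$ and $y_j$ be the expected fractions of slots in which this cell holds $j$, given that $j$ is good and not good, respectively. Condition on all other labels, apply the chain rule and Pinsker's inequality, and average. This gives $x_j\le y_j+\epsilon\sqrt{3Ty_j}$. Also $\sum_jy_j\le c/(1-\eta)\le8c/7$. The policy therefore holds on average
$$\eta\sum_jx_j\le\frac c7+\frac c{2N}\,\epsilon\sqrt{\frac{24cNT}7}\le\frac c7+\frac c8$$
good files. The cell's regret is at least $\frac3{28}c\epsilon T\ge\sqrt{cNT}/80$.

Parts (b) and (c) rest on a bound for one cell. Let $\theta^\circ$ equal $1$ on $c-1$ *sure* files and $1/2$ on the other $n=N-c+1$ *candidates*. Note that $n\ge\max\{4,3N/4\}$. Put $h=\lceil\log_2K\rceil$.

**Lemma 3.** *Let $0<\delta\le1$, $1/(2K)\le f\le1$, $T\ge NK^3$, and*
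$$\epsilon=\frac{\delta}{1000(h+1)}\sqrt{\frac n{fT}} .$$
*There is a random profile for a single-user cell, always within $\delta/4$ of $\theta^\circ$, with the following property. Suppose the cell is controlled using its own hits and randomness independent of its profile and requests. Then its average regret is at least*
$$\epsilon T\big(\tfrac12-\Pr(\text{the cell is refreshed more than }10fT\text{ times})\big).$$

*Proof.* Note that $\epsilon\le\delta/8$. Define the parent $t^-$ of slot $t$ to be $0$ if $2^h$ divides $t$. Otherwise, $t^-$ is $t$ minus the largest power of two dividing $t$. Put $W_0=0$ and $W_t=W_{t^-}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of variance $\sigma^2=\delta^2/(1024(h+1))$. Each $W_t$ has at most $h+1$ increments, so Chebyshev's inequality gives $\Pr(|W_t|>\delta/8)\le1/16$.

Choose a candidate $\chi$ uniformly. Sure files have popularity one, and candidate $j$ has popularity
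$$\tfrac12+\operatorname{clip}\big(W_t+\epsilon\mathbf 1\{j=\chi\}\big),$$
where clip is the projection onto $[-\delta/4,\delta/4]$.

Let $i_t$ be the cached candidate of least index. Let $z_t$ be the number of other cached candidates, which equals the number of missing sure files. Against the sure files together with $\chi$, the regret in slot $t$ is at least
$$z_t/4+\epsilon\mathbf 1\{i_t\ne\chi\}-\epsilon\mathbf 1\{|W_t|>\delta/8\}.$$

Let $\tau$ be the first slot in which, once the cache is chosen, the number of refreshes exceeds $10fT$ or the running sum of $z_t$ exceeds $4\epsilon T$. Put $\tau=T+1$ if there is none. Let $F_j=|\{t<\tau:i_t=j\}|/T$, and let $\mathcal E$ be the event of more than $10fT$ refreshes. Considering the two stopping causes and the case $\tau=T+1$ shows that
$$\sum_t\big(z_t/4+\epsilon\mathbf 1\{i_t\ne\chi\}\big)\ge\epsilon T(1-F_\chi-\mathbf 1_{\mathcal E}).$$
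It therefore suffices to prove $\mathbb EF_\chi\le3/8$.

Add the policy's independent randomness and the values $U_t=W_t+\epsilon\mathbf 1\{i_t=\chi\}$ to the history, with $U_0=0$. Stop the history before the observations of slot $\tau$. Let $\mu_j$ be its law when $\chi=j$, and let $\mu_0$ be its law when no candidate is favored. Put $I_t^j=\mathbf 1\{i_t=j\}$ and $I_0^j=0$. We apply the chain rule to $\sum_j\mathrm{KL}(\mu_0\|\mu_j)$.

Given the past, $U_t$ is Gaussian with variance $\sigma^2$. Its mean is $U_{t^-}$ under $\mu_0$ and $U_{t^-}+\epsilon(I_t^j-I_{t^-}^j)$ under $\mu_j$. At most $T/2^h+h$ slots have parent $0$. For the other slots, $i_t\ne i_{t^-}$ requires a refresh in $(t^-,t]$. Each slot lies in at most $h$ of these intervals, one of each length. Hence
$$\sum_j\sum_{t<\tau}(I_t^j-I_{t^-}^j)^2\le20hfT+T/2^h+h\le23hfT .$$

Given also $U_t$, a cached candidate $i$ is requested with probability $\frac12+\operatorname{clip}(U_t)$ under $\mu_0$. Under $\mu_j$, the argument of clip is shifted by $\epsilon(\mathbf 1\{i=j\}-I_t^j)$. The shift vanishes unless $i\ne i_t$ and $j\in\{i,i_t\}$. Summed over $j$, the requests in slot $t$ thus contribute at most $12\epsilon^2z_t$. Altogether,
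$$\sum_j\mathrm{KL}(\mu_0\|\mu_j)\le\frac{23hfT\epsilon^2}{2\sigma^2}+48\epsilon^3T\le0.012\,n+0.001\,n<\frac n{32},$$
where the second term is bounded using $f\ge1/(2K)$ and $T\ge nK^3$. Since $\sum_jF_j\le1$, Pinsker's inequality and concavity give $\mathbb EF_\chi\le1/n+1/8\le3/8$. ∎

**Part (b).** Put $f_k=(\delta_k/\Gamma)^{2/3}$, so that $\sum_kf_k=1$. Call cell $k$ *active* if $f_k\ge1/(2K)$. The active cells have total weight at least $1/2$. Give them independent profiles from Lemma 3 with parameters $(\delta_k,f_k)$. Give the others the constant profile $\theta^\circ$, on which regret is nonnegative.

This demand is admissible because $(\delta_k+\delta_{k'})/4\le\rho(k,k')$. The lemma applies to each active cell, with the profiles and requests of all other cells counted as independent randomness.

There are at most $T$ refreshes in total. On every run, the cells refreshed more than $10f_kT$ times therefore have total weight at most $1/10$. Since $\delta_k/\sqrt{f_k}=\Gamma f_k$, the total average regret is at least
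$$\frac{\Gamma\sqrt{nT}}{1000(h+1)}\Big(\frac14-\frac1{10}\Big).$$

**Part (c).** Give all cells the same random profile from Lemma 3, with $\delta=1$ and $f=1/K$. This is admissible for every metric. Each cell uses only its own hits and is refreshed at most $T/K+1\le10fT$ times. Each therefore has average regret at least $\sqrt{nKT}/(2000(h+1))$. ∎
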